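# TRUST TRANSFER FROM UNMODIFIED LEARNERS: LEAVE-ONE-OUT INFLUENCE ON CLEAN DATA CONTROLS ADVERSARIAL POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Provable defenses against poisoning and memorization usually alter the learner, by noise or by quantized voting, and then certify closeness to the *altered* learner trained on clean data. We ask what can be inherited from the original learner, and show that its leave-one-out influence on *clean* data controls the effect of *adversarial* data. Suppose that on every clean subset omitting at most $r$ records, the leave-one-out influences sum to at most $J$ in total variation. We give a black-box wrapper that discards at most $r$ records and runs the learner unchanged. Under any $c$ inserted records, the probability of any event exceeds its worst value over those clean subsets by $O(Jc\log(c+1)/r)$. Nothing is assumed about the largest influence, the dimension, the number of iterations, or the learner's behavior on poisoned data. A second bound uses only the influence on one event at a time. Both bounds are optimal among all algorithms, including the logarithm. We also prove that this guarantee cannot be obtained through indistinguishability from a single clean reference, and give an information condition, with a sharp constant, under which one reference does suffice.

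## 1 INTRODUCTION

A practitioner has a training procedure that behaves well on clean data, and a dataset in which a few records may be poisoned, private or copyrighted. Good behavior is hard to specify, so a guarantee should carry over *every* property of the clean model. Three obstacles stand in the way.

**(i) The Reference Is Altered.** Once noise or a voting rule is inserted into training, the guarantee concerns a new procedure whose trustworthiness has not been established.

**(ii) Influence Is Uneven.** Most records matter little, but some are memorized outright (Feldman, 2020). Removing those can expose others (Carlini et al., 2022).

**(iii) Influence Is Not Additive.** A group can control the model although none of its members matters alone, so leave-one-out scores can miss it (Hu et al., 2024).

### 1.1 Reference-Based Trust Transfer

Anonymous (2027) studies a dataset $X=R\cup A$ in which $R$ is an i.i.d. sample and $A$ is chosen after seeing $R$. An algorithm has *Distribution-Specific Indistinguishability* (DiSI) with parameter $\Delta$ if, against every adversary, the laws of $\mathsf{Alg}(X)$ and $\mathsf{Alg}(R)$ are within total variation $\Delta$.

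That paper raises obstacle (i) as an objection to noise. Its remedy, thresholded voting on quantized gradients, also alters the reference. Its certificate needs a gap condition at every coordinate and iteration, and pays a union bound over all of them. Transfer from the original learner is left open.

### 1.2 Existing Influence Control

Differential Privacy (DP) bounds the influence of every possible record, and hence of groups (Dwork et al., 2006; Ma et al., 2019). Xiao et al. (2025) calibrate noise to a given list of references. Subsampling and sharding leave the learner intact (Jia et al., 2021; Levine & Feizi, 2021; Vyas et al., 2023), but against $c$ bad records among $n$ they train each model on $O(n/c)$ records.

**Limitation of Average-Case Stability:** Small *average* leave-one-out influence is much easier to obtain. Bagging provides it for every algorithm with bounded Hilbert-valued output (Soloff et al., 2024a;b). The same authors show that bagging gives no useful worst-case guarantee unless nearly all data are dropped. We know of no earlier result that turns average leave-one-out stability into protection against adversarial groups for arbitrary learners and events.

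### 1.3 Our Contributions

i) **From Leave-One-Out Influence to Poisoning.** Theorem 3.2, the main result, bounds the additional risk from any $c$ inserted records by the total leave-one-out influence on clean data. If the average influence on large clean subsets is at most $\varepsilon$ and a $\gamma$ fraction of the data may be discarded, the additional risk is $O(\varepsilon c\log(c+1)/\gamma)$. Up to a factor $\log(c+1)/\gamma$, this is what one would get if *every possible* record had influence $\varepsilon$.

ii) **Optimality.** Theorem 3.5 gives a matching lower bound for all algorithms, noisy or not.

iii) **One Reference or Many.** Our guarantee compares the target with a family of clean runs. Theorem 4.1 shows that this is necessary: there are learners for which trust transfers with vanishing error, while DiSI relative to clean runs fails for every $\Delta$ bounded away from $1/2$ from below. Theorem 4.2 obtains DiSI itself, with no gap condition, from a bound on conditional mutual information.

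## 2 Theoretical Foundation of Trust Transfer

### 2.1 Input Data Model

Datasets are finite multisets of records from a countable universe. A record may be one example or the entire contribution of one source. A learner $F$ maps a dataset $T$ to a distribution $F_T$ on a finite output set. None of our bounds depends on the size of that set. For a signed measure $\nu$ of total mass zero, write
$$\|\nu\|=\max_{\mathcal C}|\nu(\mathcal C)|=\tfrac12\sum_y|\nu(y)|.$$

The input is $X=R\cup A$, with $|X|=n$ and $|A|\le c$. The adversary knows $R$, $F$ and our algorithm, but not its coins. All upper bounds hold for each fixed split, so they can be averaged over $R\sim\mathcal D$. We fix a *pruning budget* $r$ with $2c\le r\le n-c$.

**Definition 2.1 (Trust Transfer).** The *clean references* of $R$ are the laws $F_T$ with $T\subseteq R$ and $|R\setminus T|\le r$. The *baseline risk* $\delta_0(\mathcal C)$ of an event $\mathcal C$ is its largest probability under a clean reference. An algorithm has *transfer error* at most $\Delta$ at $(R,A)$ if
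$$\Pr(\mathsf{Alg}(R\cup A)\in\mathcal C)\le\delta_0(\mathcal C)+\Delta\qquad\text{for every event }\mathcal C .$$

The algorithm is not told $\mathcal C$. Taking $\mathcal C$ to be the backdoored models gives a safety guarantee. Taking it to be the inaccurate models gives a utility guarantee.

### 2.2 Leave-One-Out Influence

For $x\in T$, let $\partial_xF_T=F_T-F_{T\setminus x}$.

**Definition 2.2 (Total and Event-Wise Influence).** A pair $B\subseteq T\subseteq R$ is *admissible* if $|R\setminus T|+|B|\le r$. With maxima over admissible pairs, set
$$J_r(R)=\max_{B,T}\sum_{x\in B}\|\partial_xF_T\|,\qquad W_r(R)=\max_{B,T}\,\max_{\mathcal C}\sum_{x\in B}|\partial_xF_T(\mathcal C)| .$$

Both quantities involve only clean data and single deletions. If the average influence is at most $\varepsilon$ on each such $T$, then $J_r(R)\le\varepsilon n$, even when some records have influence one. For a deterministic learner, $J_r$ counts *pivotal* records, whose removal changes the model. Always $W_r\le J_r$, and $W_r$ can be much smaller when different records affect different features of the output.

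## 3 Trust Transfer by Pruning

Throughout, put
$$k=\Big\lfloor\frac r{2c}\Big\rfloor,\qquad \Lambda=e\,\big(2\ln(c+1)+3\big).$$

**Intuition and roadmap.** We look for a random training subset on which no group of $c$ records matters. By minimax, it suffices to handle a group drawn from a known distribution. We draw $k-1$ decoy groups from that distribution and thin each by a random factor, spread over all scales from $1$ to about $1/c$. The real group is then deleted gradually. While this happens it looks like one more decoy, so it carries only a $1/k$ share of the total influence. Passing through all scales costs $\log c$.

### 3.1 The Operator and Its Certificate

**Algorithm 1 (Balanced Pruning).** *Input:* $X$, $F$, $c$, $r$.

1. Among distributions $\pi$ on subsets of $X$ that omit at most $r$ records, find one attaining
$$\Delta^*(X)=\min_\pi\ \max_{G\subseteq X,\ |G|\le c}\ \big\|\mathbb E_{T\sim\pi}[F_T-F_{T\setminus G}]\big\| .$$
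2. Draw $T\sim\pi$. Output the model obtained by running $F$ on $T$.

Step 1 is a finite linear program, and its value is a certificate that depends on the observed data alone.

**Lemma 3.1 (Soundness).** *Algorithm 1 has transfer error at most $\Delta^*(X)$ at every split $X=R\cup A$ with $|A|\le c$.*

Indeed, the output law is within $\Delta^*(X)$ of $\mathbb E_\pi F_{T\setminus A}$, which is a mixture of clean references. The main theorem says that the certificate is small.

**Theorem 3.2 (Clean influence controls poisoning).** *For every learner $F$, every $R$, and every $A$ with $|A|\le c$,*
$$\Delta^*(R\cup A)\ \le\ \Lambda\cdot\min\Big\{\frac{J_r(R)}k,\ \ W_r(R)\sqrt{\frac2k}\Big\}.$$

**Why not a simpler rule?** Let $F$ report whether a particular poisoned record is present, so that $J_r(R)=0$. Uniform subsampling keeps that record with probability $1-r/n$. Removing the most influential records also fails, because two copies of the poison have influence zero each.

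Some randomness is needed too. Let $F$ return the smallest of its distinct input records, so that $J_r\le1$. A deterministic algorithm has error one at the split where $A$ is the record it returns, and at every split if it returns anything else.

### 3.2 Multi-Scale Thinning

The proof of Theorem 3.2 rests on a sampling procedure that never looks at the learner.

**Algorithm 2 (Multi-Scale Thinning).** *Input:* a dataset $S$ and a distribution $w$ on groups $G\subseteq S$ of size at most $c$. Let $L=\ln(c+1)$.

1. Discard every record $x$ with $\Pr_{G\sim w}(x\in G)>1/k$.
2. For $j=1,\dots,k-1$, independently draw $G_j\sim w$ and $s_j$ uniform on $[0,L+1]$. Give $G_j$ the *depth* $t_j=\min(s_j,L)$.
3. Let $h(x)$ be the largest depth of a drawn group containing $x$, or $0$ if there is none.
4. Keep each remaining record independently with probability $e^{-h(x)}$. Output the set $T$ of kept records.

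Taking the largest depth in Step 3 makes at most one group responsible for each record, however much the groups overlap.

**Lemma 3.3 (Thinning).** *The set $T$ omits at most $(2k-1)c$ records of $S$, and for every learner $F$,*
$$\mathbb E_{G\sim w}\big\|\mathbb E_T[F_T-F_{T\setminus G}]\big\|\le\frac\Lambda k\min\big\{J_r(S),\ \sqrt{2k}\,W_r(S)\big\}.$$

The bound in terms of $J_r$ uses only the triangle inequality. For a pseudometric $d$ on datasets, define $J_r^d$ by replacing $\|\partial_xF_T\|$ with $d(T,T\setminus x)$ in Definition 2.2.

**Corollary 3.4 (Any distance between models).** *There is a distribution $\pi$ on subsets of $X$ omitting at most $r$ records, determined by $X$ and $d$, such that for every split $X=R\cup A$ with $|A|\le c$ and every $|G|\le c$,*
$$\mathbb E_{T\sim\pi}\,d(T,T\setminus G)\le\Lambda J_r^d(R)/k .$$

### 3.3 Optimality of the Rates

Let $H_s=\sum_{i=1}^s1/i$, with $H_0=0$.

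**Theorem 3.5 (Lower bound).** *Let $c\ge1$, $r\ge2c$ and $0<\theta\le1/4$, and put $H=H_{\lceil c/2\rceil}$. There are a learner and a dataset $X$ with splits $X=R_j\cup A_j$, $|A_j|=c$, such that*
$$J_r(R_j)\le\frac{2\theta}H\cdot\frac rc,\qquad W_r(R_j)\le\frac{2\theta}H\sqrt{\frac rc}\qquad\text{for all }j,$$
*and every algorithm has transfer error at least $\theta/4$ at one of these splits.*

Theorems 3.2 and 3.5 determine the best error that can be guaranteed from $J_r(R)\le J$ and $W_r(R)\le W$. Up to absolute constants, it is
$$\min\Big\{1,\ \ J\,\frac cr\,\ln(c+1),\ \ W\sqrt{\frac cr}\,\ln(c+1)\Big\}.$$

### 3.4 Computing the Pruning

Algorithm 1 needs exponentially many training runs in general. Often the suspect groups come from a list, such as artists, web domains or small coalitions of sources. The groups may overlap and may cover all of $X$.

**Proposition 3.6 (Listed groups).** *Let $F$ be deterministic, and let $A$ belong to a known list of $N\ge2$ groups of size at most $c$. For any $q\ge1$, a randomized procedure using $qN(N+1)$ training runs finds subsets $T_1,\dots,T_q$, each omitting at most $r$ records, such that*
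$$\hat\Delta=\max_{G\text{ listed}}\ \tfrac1q\,\#\{i:F(T_i)\ne F(T_i\setminus G)\}$$
*satisfies $\mathbb E\hat\Delta\le\Lambda J_r(R)/k+\sqrt{\ln N/(2q)}$. Given these subsets, releasing $F(T_i)$ for a uniform $i$ has transfer error at most $\hat\Delta$.*

## 4 From Many References to One

In Lemma 3.1 each reference is trained on clean data, but the mixture weights may depend on $A$. DiSI asks for one reference that depends on $R$ alone. Leave-one-out stability cannot deliver this.

**Theorem 4.1 (Transfer without indistinguishability).** *There is an absolute constant $C$ with the following property. Let $\eta,\epsilon\in(0,1/8)$, let $n_0\ge C\eta^{-2}\ln(1/\epsilon)$ be divisible by $4$, and put $c=\lceil\eta n_0\rceil$ and $r=n_0/2$. There are a learner and a finite family of distributions such that:*

*(a) For each $\mathcal D$ in the family, $R\sim\mathcal D^{n_0}$ satisfies $J_r(R)\le4\ln\lceil8/\eta\rceil$ with probability at least $1-\epsilon$.*

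*(b) Suppose that the law of $\mathsf{Alg}(R)$ is a mixture of clean references of $R$ whenever $|R|=n_0$. Then for some $\mathcal D$ in the family, some adversary adding $c$ records, and some event $\mathcal C$,*
$$\Pr(\mathsf{Alg}(R)\in\mathcal C)\le2\epsilon,\qquad\Pr(\mathsf{Alg}(R\cup A)\in\mathcal C)\ge(1-\epsilon)/2 .$$

Fix $\epsilon$ and take $n_0=\Theta(\eta^{-2})$. On the event in (a), Algorithm 1 has error $O(\eta\ln^2(1/\eta))$, which tends to zero with $\eta$. Yet every algorithm as in (b) has DiSI parameter at least $1/2-3\epsilon$.

A bound on information does give one reference. Define the *capacity*
$$\mathrm{cap}(R)=\max I(T;Y),$$
where the maximum is over random $(n-r)$-subsets $T$ of $R$, and $Y\sim F_T$. Let $D(\mu,\nu)=-2\ln\sum_y\sqrt{\mu(y)\nu(y)}$ be the Rényi divergence of order $1/2$. It satisfies $\|\mu-\nu\|^2\le D(\mu,\nu)$.

**Theorem 4.2 (DiSI by data selection).** *Let $r\ge3c$. For every learner there is a rule that, given $S$ with $n-c\le|S|\le n$, runs $F$ on a random $(n-r)$-subset of $S$, and whose output laws $\mu_S$ satisfy*
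$$D(\mu_{R\cup A},\mu_R)\le\frac{|A|\cdot\mathrm{cap}(R)}{r-2c+1}$$
*whenever $|R\cup A|=n$ and $|A|\le c$. For every $\mathcal D$ the rule is therefore DiSI with*
$$\Delta=\sqrt{c\,\mathbb E\,\mathrm{cap}(R)/(r-2c+1)}.$$
*The divergence bound becomes false if multiplied by any constant below one.*

## 5 Applications

### 5.1 Backdoor and Data-Poisoning Defense

Let $F$ be deterministic, for example the voting procedure of Anonymous (2027) with fixed mini-batches. Apply Corollary 3.4 with $d(T,T')=\mathbf 1[F(T)\ne F(T')]$. Except with probability $\Lambda J_r(R)/k$, the released model is *identical* to the one trained on the same subset without the malicious sources. The number of pivotal clean sources replaces the union bound over coordinates and iterations.

Suppose further that *every* subset of $R$ has at most $J$ pivotal records. Deleting non-pivotal records one at a time shows that each model arises from at most $J$ records. Hence $\mathrm{cap}(R)\le J\ln(n+1)$, and Theorem 4.2 gives DiSI as well.

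### 5.2 Memorization Mitigation and Copyright Protection

For generative models, let $d(T,T')$ be the supremum over prompts of the total variation between the two response laws. Corollary 3.4 gives a single ensemble of unmodified models, with weights that do not depend on the prompt. For every prompt and every work occurring in at most $c$ records, the response law is within $\Lambda J^d_r(R)/k$ of that of an ensemble none of whose members was trained on the work.

If the weights may depend on the prompt, no stability assumption is needed. A response of $b$ bits has capacity at most $b\ln2$, whatever the size of the model. By Theorem 4.2, an event that the reference never produces then has probability at most $cb\ln2/(r-2c+1)$.

## 6 Limitations and Future Work

We add no noise to gradients or weights, but the training subset is random, and Section 3.1 shows that it must be. Theorem 3.2 is useful only when all clean subsets within the pruning budget are safe and have small total influence. Our results are mathematical. We have not measured $J_r$ or $W_r$ for deep networks, and we do not certify the ten-source experiments of Anonymous (2027).

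Two directions remain. *Computation*: Proposition 3.6 is polynomial for listed groups, but the rule of Theorem 4.2 is obtained nonconstructively. *Estimation*: practical upper bounds on $J_r$ and $W_r$ would turn Theorem 3.2 into a guarantee available before training.

## A Additional Related Work and Comparison

**Guarantees from large subsets.** Deriving robustness to insertions from good behavior under deletions is the idea behind resilience (Steinhardt et al., 2018). It also underlies privacy wrappers for real-valued functions (Linder et al., 2025; Steinke & Steinke, 2025). These results control error through the spread of the outputs over subsets. In our setting two clean references may be at the largest possible distance, one, and the error still tends to zero with $c/r$. Consensus sampling (Kalai et al., 2025) gives a stronger, multiplicative risk bound, but needs several safe models and abstains when they do not overlap.

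**Influence measures.** Average leave-one-out stability is studied by Varma & Yoshida (2021) and Soloff et al. (2024a;b). Barber & Samworth (2026) treat ensembling under other perturbations. The quantity $W_r$ is a finite-difference relative of the first-order score of Broderick et al. (2020). Capacity is a worst-case form of the conditional mutual information of Steinke & Zakynthinou (2020).

**Borrowed techniques.** The exchangeability argument in Lemma 3.3 is in the spirit of the sampling lemma (Gärtner & Welzl, 2001), and its second stage uses a form of Russo's formula (Russo, 1981). The states in Theorem 4.1 come from the $\mathbb Z/2$-homology covers of Arzhantseva et al. (2012). The passage from dual weights to a reversible chain in Theorem 4.2 follows Ball (1992).

## B PROOFS

### B.1 Proof of Lemma 3.3

Write $J=J_r(S)$ and $W=W_r(S)$.

**A bound for partitions.** Let $(B,T)$ be admissible, let $B$ be partitioned into $P_1,\dots,P_q$, and put $\nu_j=\sum_{x\in P_j}\partial_xF_T$. Then
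$$\sum_{j=1}^q\|\nu_j\|\le\min\{J,\ \sqrt{2q}\,W\}.\tag{1}$$
The first bound is the triangle inequality. For the second, let $\sigma_j$ be independent uniform signs. Khinchin's inequality (Szarek, 1976) states that $(\sum_ja_j^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_j\sigma_ja_j|$ for real $a_j$. With Cauchy–Schwarz it gives, for each output $y$,
$$\sum_j|\nu_j(y)|\le\sqrt{2q}\ \mathbb E\Big|\sum_j\sigma_j\nu_j(y)\Big| .$$
Sum over $y$, and use that $\|\sum_j\sigma_j\nu_j\|\le W$ for every choice of signs.

**Setup.** Since $\sum_x\Pr(x\in G)\le c$, Step 1 of Algorithm 2 discards at most $kc$ records. Step 4 discards at most $(k-1)c$. This proves the size bound. From now on, remove the records of Step 1 from all groups and consider only the remaining records.

Realize Step 4 with independent standard exponentials $u_x$, so that $T=\{x:u_x>h(x)\}$. Let $G=G_k\sim w$ be a fresh group, with its own $s_k$ and $t_k$. For $0\le t\le L$, define
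$$T(t)=T\setminus\{x\in G:u_x\le t\},\qquad O(t)=\{x\in G\cap T(t):h(x)<t\}.$$
The set $U=T(t_k)$ is the result of thinning by all $k$ groups, so it depends symmetrically on the i.i.d. pairs $(G_j,s_j)$.

Let $O_j$ consist of those $x\in G_j\cap U$ for which $G_j$ is *strictly* deeper than every other drawn group containing $x$. The sets $O_j$ are disjoint, and $O_k=O(t_k)$ almost surely.

Every record deleted below was discarded in Step 1 or lies in $G_1\cup\dots\cup G_k$. There are at most $2kc\le r$ such records, so every pair to which we apply (1) is admissible.

**Domination.** Let $\mathbb E_u$ denote expectation over the $u_x$, with the groups and $s_1,\dots,s_{k-1}$ fixed. Under it, records belong to $T(t)$ independently. Put $p=e^{-L}=1/(c+1)$.

Suppose that each record of a fixed set $Z'\subseteq G$ belongs to $T(t)$ with probability $p$. Then $T(t)\setminus Z'$ has the law of $T(t)$ conditioned on missing $Z'$. That event has probability at least $(1-p)^c\ge1/e$. Hence, for every $\varphi\ge0$,
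$$\mathbb E_u\,\varphi(T(t)\setminus Z')\le e\,\mathbb E_u\,\varphi(T(t)).\tag{2}$$

Let $Z=\{x\in G:h(x)=L\}$. We delete $G$ in three stages:
$$T\ \longrightarrow\ T\setminus Z\ \longrightarrow\ T(L)\setminus Z\ \longrightarrow\ T(L)\setminus G=T\setminus G .$$
The *cost* of a stage is the norm of the $\mathbb E_u$-expected change in $F$, averaged over the groups and depths. By Jensen's inequality, the sum of the three costs bounds the left side of the lemma.

**Stage 1.** Delete the records of $Z$ one at a time. For the step that deletes $x$, apply (2) with $t=0$, with $Z'$ the earlier records, and with $\varphi(V)=\mathbf 1[x\in V]\,\|\partial_xF_V\|$. Put $B_1=\{x\in T:h(x)=L\}$. The cost is at most
$$e\,\mathbb E\sum_{x\in G\cap B_1}\|\partial_xF_T\|\ \le\ \frac ek\,\mathbb E\sum_{x\in B_1}\|\partial_xF_T\|.\tag{3}$$
The inequality holds because $G$ is independent of $(T,B_1)$ and contains each remaining record with probability at most $1/k$.

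**Stage 2.** As $t$ increases to $L$, a record $x\in G\setminus Z$ leaves at time $u_x$ if $h(x)<u_x\le L$. For $t>h(x)$, the density $e^{-t}$ of $u_x$ equals the probability that $x\in T(t)$. The other records are independent of $u_x$. Therefore
$$\mathbb E_u\big[F_{T\setminus Z}-F_{T(L)\setminus Z}\big]=\int_0^L\mathbb E_u\sum_{x\in O(t)}\partial_xF_{T(t)\setminus Z}\ dt .$$
The set $O(t)$ is disjoint from $Z$, so the sum is a function of $T(t)\setminus Z$. Move the norm inside and apply (2) with $Z'=Z$. Since $t_k$ has density $1/(L+1)$ on $(0,L)$, the cost is at most
$$e(L+1)\,\mathbb E\Big\|\sum_{x\in O_k}\partial_xF_U\Big\|=\frac{e(L+1)}k\,\mathbb E\sum_{j=1}^k\Big\|\sum_{x\in O_j}\partial_xF_U\Big\|,\tag{4}$$
where the equality is by symmetry.

**Stage 3.** Each record of $G$ belongs to $T(L)$ with probability $p$. Delete the records of $G\setminus Z$ one at a time. Apply (2) with $t=L$, taking $Z'$ to be $Z$ together with the earlier records. The cost is at most $e\,\mathbb E\sum_{x\in O(L)}\|\partial_xF_{T(L)}\|$.

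Now $\Pr(t_k=L)=1/(L+1)$. Put $B_3=\bigcup_{j:\,t_j=L}O_j$. By symmetry and disjointness, the last bound equals
$$\frac{e(L+1)}k\,\mathbb E\sum_{x\in B_3}\|\partial_xF_U\| .\tag{5}$$

**Conclusion.** Let $M=\min\{J,\sqrt{2k}\,W\}$. By (1), the sum over $j$ in (4) is at most $M$.

Given the groups and all depths, at most $kc$ records have depth $L$, and each survives with probability $p$. Thus $\mathbb E|B_1|\le k$ and $\mathbb E|B_3|\le k$. Apply (1) to the partitions into singletons and use concavity of the square root. The expected sums over $B_1$ and $B_3$ in (3) and (5) are then at most $M$ too.

The total cost is at most $e(2L+3)M/k=\Lambda M/k$. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.4

The function
$$(\pi,w)\mapsto\mathbb E_{G\sim w}\big\|\mathbb E_{T\sim\pi}[F_T-F_{T\setminus G}]\big\|$$
is continuous on a product of finite simplices, convex in $\pi$ and linear in $w$. By the minimax theorem, it suffices to find a suitable $\pi$ for each distribution $w$ on groups in $X$.

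Run Algorithm 2 on $S=R$ with the law of $G\cap R$. Its output omits at most $c+(2k-1)c\le r$ records of $X$, and satisfies $T\setminus G=T\setminus(G\cap R)$. Lemma 3.3 gives the theorem. Knowledge of $R$ is used only to bound the optimum. Algorithm 1 does not need it.

For the corollary, let $\pi$ minimize $\max_G\mathbb E_\pi d(T,T\setminus G)$, and argue in the same way. Bound $d(T,T\setminus G)$ by the sum of the single-deletion distances along the three stages. Then (3)–(5) hold with each norm, including the norm of the sum in (4), replaced by the corresponding sum of distances. Each of the three resulting sums is at most $J^d_r(R)$. ∎

### B.3 Proof of Theorem 3.5

Take an integer $g\ge\max\{8r/c+4,\ 40/\theta^3\}$. Let $X$ contain $c$ records of each of $g$ types, and let $A_j$ be the records of type $j$. Put $s=\lceil c/2\rceil$. If $T$ has $N_i$ records of type $i$, the learner outputs independent bits $y_1,\dots,y_g$ with means
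$$q_i=\tfrac12+\theta\,H_{\min(N_i,s)}/H .$$

**Influence.** Deleting a record of type $i$ changes $q_i$ by $\theta/(N_iH)$ if $N_i\le s$, and changes nothing otherwise. In an admissible pair for $R_j$, a type that contributes uses at least $c-s+1>c/2$ of the budget. So at most $2r/c$ types contribute, each by at most $\theta/H$. This gives the bound on $J_r$.

The law $F_T$ is affine in each $q_i$. Hence any signed sum $\sum_{x\in B}\pm\partial_xF_T$ has density
$$\sum_i\beta_i\,\frac{y_i-q_i}{q_i(1-q_i)}$$
with respect to $F_T$, where $|\beta_i|\le\theta/H$ and at most $2r/c$ of the $\beta_i$ are nonzero. The terms are independent and centered, and $q_i(1-q_i)\ge3/16$. By Cauchy–Schwarz, the signed sum has norm at most
$$\frac12\sqrt{\frac{16}3\cdot\frac{2r}c}\ \frac\theta H\le\frac{2\theta}H\sqrt{\frac rc}.$$
Maximizing over signs bounds $W_r$.

**Error.** Suppose that an output law $\mu$ on $X$ has error at most $\Delta$ at every split. All clean references of $R_j$ have $q_j=1/2$. So $\mu(y_j=1)\le1/2+\Delta$ for every $j$.

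In any clean reference, all but at most $2r/c+1\le g/4$ of the means equal $1/2+\theta$. By Chebyshev's inequality, the event $\frac1g\sum_iy_i<\frac{1+\theta}2$ has baseline risk at most $4/(g\theta^2)\le\theta/10$. Consequently
$$\Big(1-\Delta-\frac\theta{10}\Big)\frac{1+\theta}2\ \le\ \mathbb E_\mu\,\frac1g\sum_iy_i\ \le\ \frac12+\Delta .$$
Since $(1+\theta)/2\le5/8$, this gives $\frac{13}8\Delta\ge\frac7{16}\theta$, and so $\Delta\ge\theta/4$. ∎

### B.4 Proof of Proposition 3.6

For each listed group $G_0$, run exponential weights over the list for $q$ rounds. In round $i$, obtain $T_i$ from Algorithm 2 on $X\setminus G_0$, using the current weights with all groups restricted to that set. Give each listed $G$ the reward $\mathbf 1[F(T_i)\ne F(T_i\setminus G)]$. One round costs $N+1$ training runs. Keep the $G_0$ with the smallest $\hat\Delta$.

For rewards in $[0,1]$, exponential weights has regret at most $\sqrt{(q/2)\ln N}$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). When $G_0=A$, the pseudometric form of Lemma 3.3 from Section B.2 bounds the expected weighted reward of each round, given the past, by $\Lambda J_r(R)/k$. The bound on $\mathbb E\hat\Delta$ follows.

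Finally, $F(T_i)$ equals the clean reference $F(T_i\setminus A)$ for all but at most a $\hat\Delta$ fraction of the indices. ∎

### B.5 Proof of Theorem 4.1

**The distributions.** Put $K=\lceil8/\eta\rceil$ and $q=\lceil2/\epsilon\rceil$. By Erdős & Sachs (1963), there is a $q$-regular graph $(V,E)$ of girth greater than $2K$ with $|E|\le q^{O(K)}$. Fix a vertex $o$.

For $z\in\mathbb F_2^E$, let $\mathrm{odd}(z)\in\mathbb F_2^V$ list the parities of its vertex degrees. Call $z$ a *state* if $\mathrm{odd}(z)=\mathbf 1_o+\mathbf 1_v$ for some vertex $v=v(z)$. If $e=\{v(z),v'\}$, then $z+\mathbf 1_e$ is a state with vertex $v'$. These moves make the states a finite $q$-regular graph.

A record from $\mathcal D_z$ is a pair $(I,z|_I)$, where $I$ contains each edge independently with probability $\eta/2$.

**The learner.** For a set $S$ of records from $\mathcal D_z$, call an edge *hidden* if no record of $S$ reveals it. Let $\Gamma(S)$ be the component of $v(z)$ in the graph of hidden edges.

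This component is determined by $S$ alone. Indeed, all edges leaving a component $\Gamma$ are revealed, and their $z$-values sum to $\mathbf 1[o\in\Gamma]+\mathbf 1[v(z)\in\Gamma]$ modulo two.

On an input $T$ that has at least $n_0/2$ records and is consistent with a state, the learner draws $s$ uniformly from $\{n_0/4+1,\dots,n_0/2\}$. It then draws a uniform $s$-subset $S\subseteq T$ and outputs a uniform vertex of $\Gamma(S)$. On other inputs it is arbitrary.

**Part (a).** Call $R$ *good* if every $n_0/4$ of its records leave fewer than $K$ edges hidden. By a union bound, $R$ fails to be good with probability at most
$$2^{n_0}|E|^K(1-\eta/2)^{Kn_0/4}\le|E|^Ke^{-(1-\ln2)n_0}\le\epsilon,$$
provided $C$ is large enough.

Let $R$ be good, and let $T\subseteq R$ with $|T|>n_0/2$. Put $\Phi(s)=\mathbb E\ln|\Gamma(S)|$ for a uniform $s$-subset $S$ of $T$. Then $\Phi$ is nonnegative and nonincreasing, and $\Phi(n_0/4)\le\ln K$.

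To couple $F_T$ with $F_{T\setminus x}$, use the same $S$ when $x\notin S$. Otherwise replace $x$ by a uniform $x'\in T\setminus S$, obtaining $S'$. Uniform laws on nested sets $\Gamma\subseteq\Gamma'$ are within distance $\ln|\Gamma'|-\ln|\Gamma|$. Passing through $\Gamma(S\setminus x)$ therefore gives
$$\|\partial_xF_T\|\le\mathbb E\Big[\mathbf 1[x\in S]\big(2\ln|\Gamma(S\setminus x)|-\ln|\Gamma(S)|-\ln|\Gamma(S')|\big)\Big].$$
For a uniform $x\in S$, the sets $S\setminus x$ and $S'$ are uniform subsets of $T$ of sizes $s-1$ and $s$. Summing over $x$ and telescoping in $s$,
$$\sum_{x\in T}\|\partial_xF_T\|\le\mathbb E_s\big[2s(\Phi(s-1)-\Phi(s))\big]\le4\Phi(n_0/4)\le4\ln K .$$

**Part (b).** For an edge $e$ at $v(z)$, let $Q(z,e)$ consist of the vertices at distance less than $K$ from $v(z)$ whose shortest path from $v(z)$ does not begin with $e$. By the girth condition, $Q(z,e)$ and $Q(z+\mathbf 1_e,e)$ are disjoint.

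The adversary for $e$ copies each record that reveals $e$, flips that bit in the copy, and pads with a fixed dummy record to reach $c$ additions. If more than $c$ records reveal $e$, it adds only dummies. By a Chernoff bound, this happens with probability at most $e^{-\eta n_0/6}\le\epsilon$.

Couple the samples from $\mathcal D_z$ and $\mathcal D_{z+\mathbf 1_e}$ through the same sets $I$. Outside the exceptional event, the two contaminated datasets coincide. So at one of the two states, the contaminated output misses that state's set $Q$ with probability at least $(1-\epsilon)/2$. Assign the move to that state.

Some state $z$ is assigned at least $q/2$ moves. For good $R\sim\mathcal D_z^{n_0}$, every clean reference is supported at distance less than $K$ from $v(z)$. Hence $\mathsf{Alg}(R)$ misses $Q(z,e)$ for at most one $e$. One of the assigned moves therefore satisfies
$$\Pr(\mathsf{Alg}(R)\notin Q(z,e))\le\epsilon+2/q\le2\epsilon.$$
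Take $\mathcal C=V\setminus Q(z,e)$. ∎

### B.6 Proof of Theorem 4.2

Put $\ell=r-2c+1>c$ and $a(R)=n-|R|$. Let $\mathcal K(S)$ be the convex hull of the laws $F_T$ over $(n-r)$-subsets $T$ of $S$. We must choose $\mu_S\in\mathcal K(S)$. We use the standard identity
$$D(\mu,\nu)=\min_\rho\,\big[\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\rho\|\nu)\big],\tag{6}$$
whose minimizer is proportional to $\sqrt{\mu\nu}$. The divergence $D$ is jointly convex and lower semicontinuous.

**Duality.** By compactness of $\prod_S\mathcal K(S)$, it suffices to satisfy the constraints for a finite set $\mathcal E$ of pairs $R\subsetneq X$. We will show that for every strictly positive distribution $w$ on $\mathcal E$, some choice satisfies
$$\mathbb E_wD(\mu_X,\mu_R)\le\kappa:=\mathbb E_w[a(R)\,\mathrm{cap}(R)]/\ell .\tag{7}$$

To see that this is enough, consider the vectors in $\mathbb R^{\mathcal E}$ that dominate $\big(D(\mu_X,\mu_R)-a(R)\mathrm{cap}(R)/\ell\big)_{(R,X)}$ for some choice. They form a closed, convex, upward closed set that is bounded below, and it is nonempty by (7). If it missed the origin, a nonnegative vector would separate it strictly from the origin. Boundedness below lets us perturb that vector to be strictly positive, contradicting (7).

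**A walk on datasets.** Let $\dots,R_0,X_0,R_1,X_1,\dots$ be the two-sided Markov chain in which each $(R_i,X_i)$ and each $(R_{i+1},X_i)$ has law $w$. Independently, let $\phi_0$ be uniform modulo $\ell$, and set $\phi_{i+1}=\phi_i+a(R_i)$ for all integers $i$. Each $\phi_i$ is uniform and independent of the walk, and $(R_i,X_i,\phi_i)$ is stationary.

Call $i$ a *cut* if $0\in\{\phi_i,\dots,\phi_i+a(R_i)-1\}$ modulo $\ell$. Given the walk, this has probability $a(R_i)/\ell$.

For consecutive cuts $\sigma<\tau$, the corresponding intervals contain consecutive multiples of $\ell$. Hence
$$\sum_{i=\sigma}^\tau a(R_i)\le\ell+2c-1=r .$$
Passing from $R_{i-1}$ to $R_i$ loses at most $a(R_i)$ records, so $R_\sigma\cap\dots\cap R_\tau$ has at least $n-r$ records. For $\sigma\le i<\tau$, let $T_i$ be its first $(n-r)$-subset in a fixed order, and draw $Y_i\sim F_{T_i}$. Note that $T_i\subseteq R_i\cap R_{i+1}\subseteq X_i$.

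**Information per step.** Let $\mathcal F_i$ be generated by $\phi_i$, $R_i$ and the walk before $R_i$. Since $Y_0$ depends on the walk and the phases only through $T_0$, the chain rule gives
$$I(Y_0;T_0\mid\mathcal F_0)=I(Y_0;X_0\mid\mathcal F_0)+I(Y_0;R_1\mid\mathcal F_0,X_0)+I(Y_0;T_0\mid\mathcal F_1).$$

Whether $1$ is a cut is determined by $\mathcal F_1$. If it is not a cut, then $T_1=T_0$. If it is, the conditional information between $Y_1$ and $T_1\subseteq R_1$ is at most $\mathrm{cap}(R_1)$. By stationarity,
$$I(Y_0;T_0\mid\mathcal F_0)=I(Y_1;T_1\mid\mathcal F_1)\le I(Y_0;T_0\mid\mathcal F_1)+\kappa .$$
All terms are finite, so the first two terms on the right of the chain rule sum to at most $\kappa$.

Given its current vertex, the next vertex of the walk is independent of the past and of $\phi_0$. Dropping these from the conditioning therefore cannot increase the information. With $Y=Y_0$, we get
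$$I(Y;X_0\mid R_0)+I(Y;R_1\mid X_0)\le\kappa .$$
The same argument in reversed time gives $I(Y;X_0\mid R_1)+I(Y;R_0\mid X_0)\le\kappa$. Hence some $i\in\{0,1\}$ satisfies
$$I(Y;X_0\mid R_i)+I(Y;R_i\mid X_0)\le\kappa .\tag{8}$$

Let $\mu_R$, $\mu_X$ and $\rho_{R,X}$ be the laws of $Y$ given $R_i=R$, given $X_0=X$, and given both. Then $\mu_R\in\mathcal K(R)$ and $\mu_X\in\mathcal K(X)$. The left side of (8) equals
$$\mathbb E_w\big[\mathrm{KL}(\rho_{R,X}\|\mu_R)+\mathrm{KL}(\rho_{R,X}\|\mu_X)\big].$$
So (6) yields (7). The DiSI bound follows from $\|\mu-\nu\|^2\le D(\mu,\nu)$, convexity of the norm, and Jensen's inequality.

**Sharpness.** Take $c=1$, $X=\{1,\dots,n\}$ and $R_j=X\setminus j$. Let $F_T$ consist of independent bits, with $y_j=1$ if $j\notin T$ and $y_j$ fair otherwise. Each $(n-r)$-subset $T$ of $R_j$ has $\mathrm{KL}(F_T\|F_{R_j})=(r-1)\ln2$. Thus $\mathrm{cap}(R_j)\le(r-1)\ln2$, and the bound of the theorem is at most $\ln2$.

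Under any selection rule, some record $j$ is omitted from $X$ with probability at most $r/n$. Then $\mu_X(y_j=1)\le1/2+r/n$, while $\mu_{R_j}(y_j=1)=1$. By Cauchy–Schwarz,
$$D(\mu_X,\mu_{R_j})\ge-\ln(1/2+r/n),$$
which tends to $\ln2$ as $n\to\infty$ with $r$ fixed. ∎
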